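# Sharp Complexity of Two Kinds of Modified Prediction-Correction Methods for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case complexity of the two modified prediction-correction methods of Buranakorn, Farajzadeh and Plubtieng, which add a second predictor to the methods of He, Yuan and Zhang. Assume that the mapping is Lipschitz continuous and pseudomonotone, that the starting point is within distance 1 of a solution at which the mapping has norm at most $G\ge1$, and that the line search parameters satisfy $m_1+m_2^2<2$. To produce an iterate or predictor with small residual $\varepsilon$, the forward-backward method needs $\Theta(G^2\varepsilon^{-4})$ iterations in the worst case, and the extra-gradient method needs $\Theta(\varepsilon^{-2}+\log G)$. With one predictor, $O(\varepsilon^{-2})$ iterations suffice. The fourth power is attained on bilinear saddle-point problems in $\mathbb R^5$. When $m_2<2m_1$, we also construct a strongly monotone problem in the plane on which the iterates of both methods cluster on a circle containing no solution.

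**Keywords:** prediction-correction method, line search, iteration complexity, lower bound, pseudomonotone, variational inequality

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\Omega\to\mathbb R^n$, the variational inequality problem asks for $x^*\in\Omega$ with
$$(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

The extra-gradient method of Korpelevich [9] computes a predictor $u=P_\Omega[x-\beta F(x)]$ and then corrects $x$ along $-F(u)$. He, Yuan and Zhang [8] compared two correctors with a common computed step length, one of forward-backward type and one of extra-gradient type.

Much is known about such one-predictor methods. Cai, Gu and He [3] proved an ergodic $O(1/k)$ rate for monotone mappings. Dang and Lan [5] obtained $O(\varepsilon^{-2})$ residual bounds for extra-gradient methods under generalized monotonicity. Shen and Kılınç-Karzan [10] recently gave last-iterate rates with adaptive steps for monotone mappings.

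Bnouhachem et al. [1] introduced a second predictor $v=P_\Omega[u-\beta F(u)]$. Buranakorn, Farajzadeh and Plubtieng [2] combined it with both correctors and with a line search that has two criteria. They state that both methods converge for pseudomonotone mappings [2, Theorem 3.10], and they give a one-step estimate that favours the extra-gradient corrector [2, Theorem 3.11]. We know of no complexity bound for either method, and of no result that separates their worst-case rates.

In this paper we find both complexities up to constant factors. Let $F$ be pseudomonotone and Lipschitz, with $\|x^0-x^*\|\le1$ and $\|F(x^*)\|\le G$, where $G\ge1$. Let the line search parameters satisfy $m_1+m_2^2<2$. For small $\varepsilon$, the worst-case number of iterations before some iterate or predictor has residual at most $\varepsilon$ is as follows.

| Corrector | One predictor (known) | Two predictors (this paper) |
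|---|---|---|
| forward-backward | $O(\varepsilon^{-2})$ | $\Theta(G^2\varepsilon^{-4})$ |
| extra-gradient | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2}+\log G)$ |

Thus the preference expressed in [2] is justified by a quadratic gap in $1/\varepsilon$ and an exponential gap in $G$. On the other hand, the additional projection squares the complexity bound of the forward-backward method. The lower bounds hold for affine monotone problems on polyhedra, which depend on $\varepsilon$ and $G$. They persist if the second line search criterion is relaxed as in Definition 3.2.

Slow rotations are a standard source of lower bounds for extra-gradient methods [7], and we use one. Our new ingredient is a three-dimensional block that keeps the line search at steps of order $\varepsilon/G$ for the whole run.

Finally, for $m_2<2m_1$ we show that [2, Theorem 3.10] fails for both methods, even under strong monotonicity, and we repair it for the extra-gradient corrector. Both parameter conditions hold for the values $m_1=0.9$, $m_2=0.3$ used in [2].

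## 2 Preliminaries

We write $P=P_\Omega$ for the Euclidean projection and $N_\Omega(x)$ for the normal cone. We put
$$e(x,\beta)=x-P[x-\beta F(x)],\qquad \varphi(x)=\|e(x,1)\|.$$
The solutions of (1.1) are the zeros of $\varphi$. If $F$ is $L$-Lipschitz, then $\varphi$ is $(2+L)$-Lipschitz. We identify $\mathbb C$ with $\mathbb R^2$.

**Definition 2.1.** $F$ is *pseudomonotone* if, for $x,y\in\Omega$, the inequality $(x-y)^TF(y)\ge0$ implies $(x-y)^TF(x)\ge0$. For $L,G\ge1$, the class $\mathcal P(L,G)$ consists of the problems $(\Omega,F,x^0)$, in any dimension, such that $F$ is pseudomonotone and $L$-Lipschitz, $x^0\in\Omega$, and some solution satisfies $\|x^0-x^*\|\le1$ and $\|F(x^*)\|\le G$.

**Lemma 2.2** [11]. *For $y,y'\in\mathbb R^n$ and $x\in\Omega$:*

1. *$P[y]=x$ if and only if $y-x\in N_\Omega(x)$;*
2. *$\|P[y]-x\|^2\le\|y-x\|^2-\|y-P[y]\|^2$;*
3. *$\|P[y]-P[y']\|^2\le(y-y')^T(P[y]-P[y'])$.*

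**Lemma 2.3** [4, 6]. *For $x\in\Omega$, $f\in\mathbb R^n$ and $\beta,\beta'>0$,*
$$\|x-P[x-\beta f]\|\le\max\{1,\beta/\beta'\}\,\|x-P[x-\beta'f]\|.$$

Since $x=P[x+\beta\nu]$ for $\nu\in N_\Omega(x)$, we also have
$$\|e(x,\beta)\|\le\beta\|F(x)+\nu\|,\qquad\forall\nu\in N_\Omega(x). \tag{2.1}$$

## 3 Main Results

We first recall the methods, then prove the upper bounds, and then construct problems that attain them. Fix $m_1\in(0,1)$, $m_2\in(0,\sqrt2)$ and $\gamma\in(0,2)$, and put $\rho=2/m_2>\sqrt2$.

For $x\in\Omega$ and a trial step $\beta>0$, let
$$u=P[x-\beta F(x)],\quad v=P[u-\beta F(u)],\quad a=x-u,\quad b=u-v,$$
$$g=b-\beta(F(u)-F(v)),\qquad r=\frac{\beta\|F(u)-F(v)\|}{\|b\|},$$
$$S=\beta\,\big|b^T(F(x)-F(u))-a^T(F(u)-F(v))\big|.$$
If $b=0$, then $u$ is a solution. The line search of [2] accepts $\beta$ when
$$r\le m_1\quad\text{and}\quad S\le m_2^2\|b\|^2. \tag{3.1}$$

**Algorithm 3.1** [2]. Start from $x^0\in\Omega$ with trial step $\beta=1$. Iteration $k$, at $x=x^k$, is as follows.

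*Step 1.* While $\beta$ is rejected, replace it by $\frac34\beta\min\{1,m_1/r\}$. Call the accepted step $\beta_k$.

*Step 2.* With $\alpha=(a+b)^Tg/\|g\|^2$, set
$$x^{k+1}=P[x-\gamma\alpha g]\quad\text{(FB)},\qquad\text{or}\qquad x^{k+1}=P[x-\gamma\alpha\beta_kF(v)]\quad\text{(EG)}.$$

*Step 3.* The next first trial step is $\rho\beta_k$ if $r\le m_2/2$, and $\beta_k$ otherwise.

The denominator of $\alpha$ is squared, as in [2, (3.17) and (3.19)]. An index $k$ on $u,v,a,b,\alpha$ refers to the accepted trial of iteration $k$. Our results cover a family of acceptance tests.

**Definition 3.2.** An acceptance test is *admissible*, with constant $\sigma>0$, if

- (T1) every trial satisfying (3.1) is accepted;
- (T2) every accepted trial satisfies $r\le m_1$ and $(a+b)^Tg\ge\sigma\|b\|^2$.

**Remark 3.3.** The test (3.1) is admissible when $m_1+m_2^2<2$. Indeed, Lemma 2.2(3) gives $a^Tb\ge\|b\|^2+\beta b^T(F(x)-F(u))$, so $a^Tg\ge\|b\|^2-S$. Also $b^Tg\ge(1-r)\|b\|^2$. Hence $\sigma=2-m_1-m_2^2$ works.

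From now on the test is admissible. Let $K(\varepsilon)$ be the first $k$ such that $x^k$, or a predictor computed in any trial of iteration $k$, has $\varphi\le\varepsilon$. The letters $c,C$ denote positive constants that depend only on $m_1,m_2,\gamma,\sigma,L$. In the next three lemmas, $F$ is pseudomonotone and $L$-Lipschitz with $L\ge1$, and $x^*$ is any solution.

The first lemma is the contraction estimate of [8] and [2]. We include the proof for completeness.

**Lemma 3.4.** *Put $D_k=\|x^{k+1}-x^k\|+\|b^k\|$. For both methods, $\alpha_k\ge\sigma/4$ and*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-cD_k^2. \tag{3.2}$$

*Proof.* Write $x^+=P[x-\gamma\alpha f]$, where $f=g$ or $f=\beta F(v)$. By (T2), $0<\|g\|\le2\|b\|$. Hence $\alpha\ge\sigma/4$ and $\alpha\|g\|\ge\sigma\|b\|/2$.

We have $g-\beta F(v)\in N_\Omega(v)$, and $F(v)^T(v-x^*)\ge0$ by pseudomonotonicity. For both choices of $f$, therefore,
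$$f^T(x^+-x^*)\ge f^T(x^+-v)\ge g^T(x^+-v)=\alpha\|g\|^2-g^T(x-x^+).$$
Lemma 2.2(2) now gives
$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-x^+\|^2-2\gamma\alpha f^T(x^+-x^*)\\&\le\|x-x^*\|^2-\|x-x^+-\gamma\alpha g\|^2-\gamma(2-\gamma)\alpha^2\|g\|^2.\end{aligned}$$
The last two terms control both $\|b\|$ and $\|x-x^+\|$. ∎

**Remark 3.5.** Replacing $(u,v)$ by $(x,u)$, with $a=0$ and the test $r\le m_1$, gives the one-predictor methods. The same proof applies with $\sigma=1-m_1$. All accepted steps are then at least $3m_1/(4L)$, so $D_k\ge c\varphi(x^k)$. This yields the known $O(\varepsilon^{-2})$ bound, independent of $G$. With two predictors, no such lower bound on the steps is available.

Put $\bar\beta=\min\{m_1,m_2\}/(2L)$.

**Lemma 3.6.** *If a trial step $\beta<\bar\beta$ at $x$ arises from a rejection, then*
$$\varphi(x)\le C\|a\|\le C\beta\|F(x)\|.$$
*In particular, the line search is finite when $\varphi(x)>0$.*

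*Proof.* Use primes for the rejected trial. Since $r'\le L\beta'$ and $\beta<3m_1/(4L)$, the reduction factor was $3/4$. Hence $\beta'=4\beta/3\le1$ and $r'\le m_1$. By (T1),
$$m_2^2\|b'\|^2<S'\le2L\beta'\|a'\|\|b'\|.$$
As $b'=e(u',\beta')$, Lemma 2.3 gives
$$\varphi(x)\le\varphi(u')+(2+L)\|a'\|\le\|b'\|/\beta'+(2+L)\|a'\|\le C\|a'\|\le\tfrac43C\|a\|.$$
The second inequality of the lemma is (2.1) with $\nu=0$. ∎

The next lemma is where the two correctors differ.

**Lemma 3.7.** *For EG, $\|a^k\|\le CD_k$ whenever $\beta_k\le1/(2L)$.*

*Proof.* Let $\tilde u=P[x-\beta F(v)]$. Since $\gamma\alpha\ge\gamma\sigma/4$, Lemma 2.3 gives $\|x-\tilde u\|\le C\|x-x^+\|$. Moreover,
$$\|\tilde u-u\|\le\beta L\|x-v\|\le\tfrac12(\|a\|+\|b\|).$$
Thus $\|a\|\le2C\|x-x^+\|+\|b\|$. ∎

**Theorem 3.8.** *For every problem in $\mathcal P(L,G)$ and every $\varepsilon\in(0,1]$,*
$$K(\varepsilon)\le CG^2\varepsilon^{-4}\quad\text{for FB},\qquad K(\varepsilon)\le C(\varepsilon^{-2}+\log G)\quad\text{for EG}.$$

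*Proof.* Consider only iterations $k<K(\varepsilon)$. By (3.2), $\sum D_k^2\le C$ and $\|F(x^k)\|\le G+L$.

Call iteration $k$ *long* if $\beta_k\ge\bar\beta$. Otherwise call it *reduced* if it contains a rejection, and *free* if it does not. At a free iteration we have $k\ge1$ and $\beta_{k-1}\le\beta_k<\bar\beta$. Step 3 therefore enlarged the step, and $\beta_k=\rho\beta_{k-1}$. At a reduced iteration, Lemma 3.6 gives $\beta_k\ge c\varepsilon/G$. By induction,
$$\beta_k\ge c\varepsilon/G\quad\text{for all }k<K(\varepsilon). \tag{3.3}$$
By Lemma 2.3, $\|b^k\|\ge\min\{1,\beta_k\}\varphi(u^k)\ge c\varepsilon^2/G$. Summing the squares proves the bound for FB.

Now consider EG. At a long iteration, $D_k\ge\|b^k\|\ge\bar\beta\varepsilon$. At a reduced iteration, Lemmas 3.6 and 3.7 give
$$\varepsilon<\varphi(x^k)\le C\|a^k\|\le CD_k. \tag{3.4}$$
So at most $C\varepsilon^{-2}$ iterations are long or reduced.

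To count the free ones, put $\ell_k=\log^+(\bar\beta/\beta_k)$. This quantity vanishes at long iterations and decreases by $\log\rho$ at free ones. Let $k\ge1$ be reduced and put $j=k-1$. The EG correction shows that
$$\frac{x^j-x^k}{\gamma\alpha_j\beta_j}-F(v^j)\in N_\Omega(x^k).$$
Using (2.1) and $\|x^k-v^j\|\le D_j+\|a^j\|$, we obtain
$$\|a^k\|\le C\beta_k\big(D_j/\beta_j+D_j+\|a^j\|\big).$$
By Lemma 2.3 and (3.4),
$$\|a^j\|\le\max\{1,\beta_j\}\varphi(x^j)\le C\max\{1,\beta_j\}(\|a^k\|+D_j).$$
Combine these two estimates and divide by $\|a^k\|\ge c\varepsilon$. This gives
$$\frac{\min\{\beta_j,\bar\beta\}}{\beta_k}\le C\max\{1,\beta_j\}(1+D_j/\varepsilon).$$
Taking logarithms,
$$\ell_k-\ell_j\le C+\log^+\beta_j+D_j^2/\varepsilon^2. \tag{3.5}$$

The steps start from $\beta_0\le1$ and grow by at most a factor $\rho$ per iteration. Hence, if $\beta_j>1$, then $j$ ends a run of at least $\log\beta_j/\log\rho$ consecutive long iterations. The runs belonging to different reduced $k$ are disjoint. The sum of (3.5) over reduced $k$ is therefore at most $C\varepsilon^{-2}$.

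Finally, $\ell_0\le\log(CG/\varepsilon)$ by (3.3), and $\ell_k\ge0$. So there are at most $C(\varepsilon^{-2}+\log G)$ free iterations. ∎

We turn to the lower bounds. The idea is to keep the FB iterate slightly above a face on which both predictors lie. The FB direction does not remove this offset. The offset displaces the predictors along the face, and if $\beta$ is too large they cross an edge and $\alpha$ becomes negative. Trials close to the edge tend to raise the acceptance threshold, so we add a second edge that lowers it again.

**The construction.** Put
$$\theta=\min\{1,m_2^2\},\qquad\kappa=\gamma\sigma\theta/6,\qquad T=1+\lceil150/\kappa\rceil.$$
We define a number $h\in(0,\log\frac43]$ in two cases.

- *Rational case.* If $\log\rho/\log\frac43$ is rational, choose $h$ so that $\log\rho$ and $\log\frac43$ belong to $h\mathbb Z$.
- *Irrational case.* Otherwise let $h=\min_{0<j<T}\operatorname{dist}\big(j\log\rho,\ (\log\frac43)\mathbb Z\big)$.

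Fix $\eta\in(0,10^{-3})$ so small that
$$11\eta\le\min\{m_1,m_2/2\},\qquad4\eta+150T\eta^2<h/2. \tag{3.6}$$
Given $G\ge1$ and a small $\varepsilon>0$, let
$$H=G/2,\quad\omega=6\varepsilon,\quad d=\varepsilon/\eta,\quad c_1=20\eta\varepsilon,\quad c_2=\theta\eta\varepsilon.$$
Choose $\tau\in[8d/H,16d/H]$. In the rational case, require also that $\log\tau\in h/2+h\mathbb Z$. Put $p_0=\tau d$ and
$$V(p)=\max\{-c_1p,\ 0,\ c_2(p-p_0)\},\qquad E=\{(p,t):Ht\ge V(p)\}.$$
The problem is
$$\Omega=\mathbb C\times E\times[0,d],\qquad F(y,p,t,z)=(i\omega y,\ z,\ H,\ H-p),\qquad x^0=(\tfrac12,p_0,0,d). \tag{3.7}$$

The linear part $M$ of $F$ is skew-symmetric and has norm 1. Indeed, $F$ is the saddle-point mapping of $-\omega y_1y_2+pz+Ht-Hz$, minimized in $(y_1,p,t)$ and maximized in $(y_2,z)$. The origin is a solution and $\|F(0)\|\le G$. So (3.7) belongs to $\mathcal P(1,G)$ for small $\varepsilon$.

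Put $W=\omega|y|$. For every $x\in\Omega$ and $\beta>0$,
$$u_y=(1-i\beta\omega)y,\qquad v_y=(1-i\beta\omega)^2y,\qquad g_y=i\beta\omega v_y.$$
Consequently,
$$|b_y|,|g_y|\ge\beta W,\qquad(a_y+b_y)^Tg_y=y^Tg_y=2\beta^2W^2. \tag{3.8}$$
Both correctors give $y^+=y-\gamma\alpha g_y$, so
$$|y^+|^2\ge|y|^2-4\gamma\alpha\beta^2W^2. \tag{3.9}$$
Since $y$ is unconstrained, $\varphi\ge W$ at each of $x,u,v$. In particular, these residuals exceed $\varepsilon$ as long as $|y|\ge1/3$.

Let $\Psi(p,z)=z^2-(p-p_0/2)^2$. We call $x\in\Omega$ *regular* if
$$\tfrac13\le|y|\le\|x^0\|,\qquad p_0\le p\le\frac{2p_0}\eta,\qquad Ht\le\frac{2c_2p_0}\eta,\qquad\Psi(p,z)\ge d^2-\Big(\frac{2p_0}\eta\Big)^2.$$
The point $x^0$ is regular.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $\eta$ fixed. They are uniform in $G\ge1$, in regular $x$ and in $\beta\in[\tau/2,1]$. We have $\tau=O(\varepsilon/G)$, and for regular $x$,
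$$2\varepsilon\le W\le(3+o(1))\varepsilon,\qquad p=O(\beta\varepsilon),\qquad t=O(\beta\varepsilon^2),\qquad z=(1+o(1))d.$$

**Lemma 3.9.** *Let $\varepsilon$ be small enough, $x$ regular and $\beta\in[\tau/2,1]$. Let $p_2$ be the $p$-coordinate of $v$. There is $w\in\partial V(p_2)$ such that:*

1. *$|p-\beta z-p_2|\le45\eta^2\beta d$, and hence $p_2=p-(1+\xi)\beta d$ with $|\xi|\le50\eta^2$;*
2. *$g=(g_y,b_p,b_t,\beta b_p)$, where $b_p=(1+o(1))\beta w$ and $0\le b_t\le c_1|b_p|/H$;*
3. *$r\le\min\{m_1,m_2/2\}$;*
4. *the trial is accepted if $p_2>0$ and rejected if $p_2<0$, and $\alpha\le3$ if it is accepted.*

*Proof.* By Lemma 2.2(1), the projection onto $E$ of a point $(p',t')\notin E$ has the form
$$(p'',t'')=(p'-\mu w',\ t'+\mu H),\qquad\mu>0,\quad w'\in\partial V(p''),\quad Ht''=V(p''). \tag{3.10}$$
Here $p''$ is the proximal point of $\mu V$ at $p'$. Since $0$ minimizes $V$, we have $V(p'')\le V(p')$ and $|p''|\le|p'|$.

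Write $(p_1,t_1)$ and $(p_2,t_2)$ for the $E$-components of $u$ and $v$. Since $\beta H\ge4d$ and $p=o(1)$, we have $u_z=0$. Since $t-\beta H<0$, formula (3.10) gives
$$p_1=p-\beta z-\mu_1w_1,\qquad\mu_1=\beta+(t_1-t)/H,\qquad w_1\in\partial V(p_1).$$
Moreover $|p_1|\le p+\beta d=O(\beta\varepsilon)$, so $t_1=V(p_1)/H=O(\beta\varepsilon^2)$. It follows that $v_z=0$ and $t_1-\beta H<0$. Applying (3.10) again,
$$p_2=p_1-\mu_2w,\qquad\mu_2=\beta+(t_2-t_1)/H,\qquad0\le t_2\le t_1,$$
with $w\in\partial V(p_2)$. Thus $\mu_1$ and $\mu_2$ are both $(1+o(1))\beta$.

All slopes of $V$ have modulus at most $c_1=20\eta^2d$, which proves (1). We have $b_p=\mu_2w$, $b_t=(V(p_1)-V(p_2))/H$, $b_z=0$ and $g=b-\beta Mb$, which proves (2). Statement (3) follows from (3.6) and
$$r\le\frac{\omega|b_y|+|b_p|}{\|b\|}\le\omega+(10+o(1))\eta\le11\eta.$$

For (4), note that $a_p=\beta z+\mu_1w_1$, $a_t=O(\beta\varepsilon^2)$ and $a_z=z$. With (3.8), this gives
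$$(a+b)^Tg=\beta^2\big(2W^2+2dw+(w_1+w)w+o(\varepsilon^2)\big). \tag{3.11}$$
By skew-symmetry,
$$S=2\beta|b^TMa|=2\beta\,|zb_p-\beta^3\omega^2W^2|=\beta^2\big(2d|w|+o(\varepsilon^2)\big).$$

If $p_2>0$, then $0\le w\le c_2$. Hence
$$S\le(2\theta+o(1))\beta^2\varepsilon^2\le m_2^2\|b\|^2,$$
and the trial is accepted by (T1).

If $p_2<0$, then $w=-c_1$. The right side of (3.11) is at most $(18-40+800\eta^2+o(1))\beta^2\varepsilon^2<0$, and the trial is rejected by (T2).

In all cases $w\le c_2$ and $\|g\|^2\ge\beta^2W^2\ge4\beta^2\varepsilon^2$. So (3.11) gives $\alpha\le2+\theta/2+200\eta^2+o(1)\le3$. ∎

**Lemma 3.10.** *Let $\varepsilon$ be small enough, and apply FB to (3.7). Write $p^k$ for the $p$-coordinate of $x^k$, and put $\tau_k=p^k/d$. If $|y^j|\ge1/3$ for all $j\le k$, then $x^k$ is regular and*
$$0.7\tau_k\le\beta_k\le\frac{\tau_k}{1-50\eta^2}. \tag{3.12}$$

*Proof.* We prove by induction that $x^k$ is regular and that the first trial step of iteration $k$ lies in $[0.7\tau_k,1]$. Both statements hold for $k=0$. Assume them up to index $k$.

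*The line search.* By Lemma 3.9, a trial step in $[\tau/2,1]$ is accepted if it is below $\tau_k/(1+50\eta^2)$. It is rejected if it is above $\tau_k/(1-50\eta^2)$. Each rejection multiplies the step by exactly $3/4$. This proves (3.12).

By Lemma 3.9(3), Step 3 always enlarges the step. Therefore
$$\beta_j\in\rho^j(3/4)^{\mathbb Z},\qquad j\le k. \tag{3.13}$$

*The correction.* Drop the index $k$ and put $\delta=\gamma\alpha b_p$. This number has the sign of $w$. Since $\gamma\alpha\le6$ and $\beta\le1.1\tau_k$,
$$|\delta|\le140\eta^2p.$$
Before projection, the last three coordinates of the new point are
$$\tilde p=p-\delta,\qquad\tilde t=t-\gamma\alpha b_t\le t,\qquad\tilde z=z-\beta\delta.$$
The point $(\tilde p,\tilde t)$ lies within $2|\delta|$ of $(p,t)\in E$. By (3.10), projection changes $\tilde p$ by at most $2|\delta|c_1/H$. In particular $p^+>0$, and $V$ has nonnegative slopes at $p^+$. Hence
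$$p^+=p-(1+o(1))\delta,\qquad p^+\le\tilde p,\qquad Ht^+\le\max\{Ht,V(p^+)\}. \tag{3.14}$$
Using also $\alpha\ge\sigma/4$ and $\beta\ge0.7\tau_k$, we find
$$\Big|\log\frac{\tau_{k+1}}{\tau_k}\Big|\le150\eta^2,\qquad\text{and}\qquad\log\frac{\tau_{k+1}}{\tau_k}\le-\kappa\eta^2\ \text{ if }w=c_2. \tag{3.15}$$
The same estimates hold at all earlier iterations. By (3.12) and (3.15), the next first trial step $\rho\beta_k$ lies in $[0.7\tau_{k+1},1]$.

*The lower bound on $p^+$.* If $w\le0$, then $p^+\ge p\ge p_0$. If $w>0$, then $p_2\ge p_0$. Lemma 3.9(1) and (3.12) then give $p\ge p_0+p/2$, so $p^+\ge p_0$ by (3.15).

*The upper bound on $p^+$ in the rational case.* Suppose that $(p,t,z)=(p_0,0,d)$, as is true initially. By (3.13), $\log\beta_k\in h\mathbb Z$. By (3.12) and (3.6), $\beta_k<\tau e^{h/2}$. The choice of $\tau$ then forces $\beta_k\le\tau e^{-h/2}$. Thus $0<p_2<p_0$ and $w=0$. By Lemma 3.9(2), $(p,t,z)$ does not change. It therefore stays equal to $(p_0,0,d)$ throughout.

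*The upper bound on $p^+$ in the irrational case.* Let $J=\{k+1-T,\dots,k\}$. Suppose first that $k+1<T$, or that $\tau_j<\tau/\eta$ for some $j\in J$. Then (3.15), (3.6) and $\tau_0=\tau$ give
$$\tau_{k+1}\le e^{150T\eta^2}\tau/\eta\le2\tau/\eta.$$

Otherwise $\tau_j\ge\tau/\eta$ for all $j\in J$. If $w\ne c_2$ at an iteration $j\in J$, then $p_2\le p_0\le\eta p^j$ at that iteration. Lemma 3.9(1) and (3.12) then imply $|\log(\beta_j/\tau_j)|\le2\eta$. Two different such indices $j,j'$ would satisfy
$$|\log(\beta_j/\beta_{j'})|\le4\eta+150T\eta^2<h.$$
This contradicts (3.13) and the definition of $h$. So $w=c_2$ at no fewer than $T-1$ of the iterations in $J$, and (3.15) gives
$$\log\frac{\tau_{k+1}}{\tau_{k+1-T}}\le150\eta^2-(T-1)\kappa\eta^2\le0.$$
Thus $p^+\le2p_0/\eta$ in every case. The required bound on $t^+$ now follows from (3.14).

*The offset $z$.* Expanding the squares,
$$\Psi(\tilde p,\tilde z)-\Psi(p,z)\ge\delta\big(2(p-\beta z)-p_0-\delta\big).$$
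Since $p\le2p_0/\eta$, we have $|p-\beta z-p_2|\le100\eta p_0$ and $|\delta|\le280\eta p_0$. So the bracket differs from $2p_2-p_0$ by less than $p_0$.

If $\delta>0$, then $p_2\ge p_0$ and the bracket is positive. If $\delta<0$, then $p_2\le0$ and the bracket is negative. Hence $\Psi(\tilde p,\tilde z)\ge\Psi(p,z)$.

Now $p_0\le p^+\le\tilde p$, and $z^+=\min\{\tilde z,d\}$ because $\tilde z>0$. Thus either $\Psi(p^+,z^+)\ge\Psi(p,z)$, or $z^+=d$. In both cases $\Psi(p^+,z^+)\ge d^2-(2p_0/\eta)^2$.

Finally, $|y^+|\le\|x^0\|$ by (3.2). So $x^{k+1}$ is regular if $|y^{k+1}|\ge1/3$, which completes the induction. ∎

**Theorem 3.11.** *There are $c,\varepsilon_0>0$, depending only on $m_1,m_2,\gamma,\sigma$, with the following property. For all $\varepsilon\in(0,\varepsilon_0]$ and $G\ge1$, there are problems in $\mathcal P(1,G)$, with $\Omega$ a polyhedron in dimension at most 5 and $F$ affine with skew-symmetric linear part, on which*
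$$K(\varepsilon)\ge cG^2\varepsilon^{-4}\quad\text{for FB},\qquad K(\varepsilon)\ge c(\varepsilon^{-2}+\log G)\quad\text{for EG}.$$
*Hence both bounds of Theorem 3.8 are sharp up to constant factors.*

*Proof.* Apply FB to (3.7). While $|y^k|\ge1/3$, Lemmas 3.9 and 3.10 give $\alpha_k\le3$, $\beta_k=O(\varepsilon/G)$ and $W=O(\varepsilon)$. By (3.9), each iteration decreases $|y|^2$ by at most $O(\varepsilon^4/G^2)$. Since $|y^0|=1/2$, the first bound follows.

Next apply EG to (3.7). Its first line search is the same as that of FB, so $\beta_0=O(\varepsilon/G)$. Also $\beta_k\le\rho^k\beta_0$. Consider the iterations with $\rho^k\beta_0\le1$.

By (3.2), $\|x\|\le1$. The map $x\mapsto P[x-\beta F(x)]$ fixes $0$ and is 2-Lipschitz, so $\|x-v\|\le5$. By (3.8), $\alpha\le5/(\beta W)$. Then (3.9) shows that $|y|^2$ decreases by at most $240\varepsilon\beta_k$.

The sum of these $\beta_k$ is at most $\rho/(\rho-1)$. For small $\varepsilon$, therefore, $|y|\ge1/3$ throughout these iterations. This gives $K(\varepsilon)\ge\log(1/\beta_0)/\log\rho\ge c\log G$.

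For the term $\varepsilon^{-2}$, take
$$\Omega=\mathbb C\times\{0\}\subset\mathbb C^2,\qquad F(y,y')=(i\omega y-y'/2,\ y/2),\qquad x^0=(\tfrac12,0).$$
This problem belongs to $\mathcal P(1,1)$, and (3.8) and (3.9) still hold. Here $r\ge\beta/2$, so every accepted step is less than 2. The second components of $a$ and $b$ vanish, so (3.8) gives $\alpha\le2$. By (3.2), $W\le3\varepsilon$. Thus $|y|^2$ decreases by $O(\varepsilon^2)$ per iteration, and $K(\varepsilon)\ge c\varepsilon^{-2}$.

The harder of these two problems gives the bound for EG. ∎

## 4 Examples

In this section we show that it is necessary to count the predictors in $K(\varepsilon)$. The iterates themselves need not approach a solution, and strong monotonicity does not restore a linear rate.

**Theorem 4.1.** *Let $m_2<2m_1$, let $\lambda=m_1$, and let the test be (3.1) or any other test satisfying (T1). Take $\Omega=\mathbb C$ and $x^0=1$. In each of the following statements, $F$ is $\lambda$-strongly monotone and $(2-\lambda)$-Lipschitz, $F(0)=0$, and FB and EG generate the same sequence.*

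1. *For every $\nu\in(1/2,1]$ there is an $F$ for which the cluster set of $\{x^k\}$ is the circle $|x|=1/2$, while $\varphi(u^k)$ and $\varphi(v^k)$ are of exact order $k^{-\nu}$.*
2. *For every small $\varepsilon>0$ there is an $F$ for which $K(\varepsilon)\ge c\varepsilon^{-2}$.*

*Proof.* Let $s:[1/4,\infty)\to[0,1/8]$ be a $\frac12$-Lipschitz function with $s(1/4)=0$ that is constant on $[1,\infty)$. Put
$$\zeta=(1-\lambda)s\big(s+i\sqrt{1-s^2}\big).$$
Define $F(x)=x-\Phi(x)$, where $\Phi(0)=0$ and
$$\Phi(x)=\begin{cases}(1-\lambda)\min\{|x|,\frac14-|x|\}\,x/|x|,&0<|x|\le\frac14,\\[2pt]\zeta(|x|)\,x,&|x|\ge\frac14.\end{cases}$$

The map $\Phi$ is continuous. In the inner disc, its radial and angular derivatives have modulus at most $1-\lambda$. Outside, we have $|\zeta|=(1-\lambda)s$ and $|d\zeta/ds|=(1-\lambda)/\sqrt{1-s^2}$. So its derivative has norm at most $(1-\lambda)(1/8+0.51)$ there. Thus $\Phi$ is $(1-\lambda)$-Lipschitz, and $F$ has the stated properties. Note that $F(x)=\lambda x$ for $|x|\le1/8$.

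Let $1/2\le|x|\le1$ and $s=s(|x|)>0$, and take $\beta=1$. Then $u=\zeta x$ has modulus at most $1/8$, so
$$v=(1-\lambda)u,\qquad b=\lambda u,\qquad g=\lambda(1-\lambda)u=F(v),\qquad r=\lambda.$$
Since $x^Tu=(1-\lambda)s^2|x|^2$ and $|u|^2=(1-\lambda)^2s^2|x|^2$,
$$S=\lambda\,\big|(1-\lambda)x^Tu-|u|^2\big|=0.$$
The step $\beta=1$ is therefore accepted. It is not enlarged, because $r>m_2/2$. The two correctors coincide, because $g=F(v)$.

With $\chi=\gamma\lambda(2-\lambda)\in(0,2)$, both correctors give
$$x^+=\big(1-\chi s^2-i\chi s\sqrt{1-s^2}\big)x,\qquad|x^+|^2=\big(1-\chi(2-\chi)s^2\big)|x|^2. \tag{4.1}$$
The residuals are
$$\varphi(x)\ge\lambda|x|,\qquad\varphi(u)=\lambda(1-\lambda)s|x|,\qquad\varphi(v)=\lambda(1-\lambda)^2s|x|. \tag{4.2}$$

For (1), let $q=\nu/(2\nu-1)\ge1$ and
$$s(t)=\tfrac14\min\{(t-\tfrac12)_+,\tfrac12\}^q.$$
Put $\Delta_k=|x^k|-1/2$. By (4.1), $\Delta_k-\Delta_{k+1}$ is of exact order $\Delta_k^{2q}$ and is at most $\Delta_k/16$. Hence $\Delta_k>0$, and the increments of $\Delta_k^{1-2q}$ lie between two positive constants. It follows that $\Delta_k\to0$ and that $s(|x^k|)$ is of exact order $k^{-\nu}$. With (4.2), this gives the rates.

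By (4.1), the argument of $x^k$ decreases at each iteration by an amount of exact order $k^{-\nu}$. These amounts tend to zero and are not summable. So every point of the circle is a cluster point.

For (2), take $s(t)=s_0\min\{4t-1,1\}$ with $s_0=4\varepsilon/(\lambda(1-\lambda)^2)$. By (4.2), all residuals exceed $\varepsilon$ while $|x^k|\ge1/2$. By (4.1), this lasts for at least $c/s_0^2$ iterations. ∎

**Remark 4.2.** For $m_1=0.9$, these mappings have condition number at most $11/9$. By Remark 3.5, the one-predictor methods solve them in $O(\log(1/\varepsilon))$ iterations.

Theorem 4.1(1) is a counterexample to [2, Theorem 3.10]. The proof given there treats $\|b^k\|$ as $\|e(x^k,\beta_k)\|$, whereas it equals $\|e(u^k,\beta_k)\|$.

For the extra-gradient corrector, a cap on the steps restores convergence.

**Proposition 4.3.** *Let $F$ be pseudomonotone and $L$-Lipschitz with $L\ge1$, and suppose that (1.1) has a solution. Run EG with an admissible test, replacing every first trial step $\beta$ by $\min\{\beta,1/(2L)\}$. Then either a solution is found in finitely many steps, or $\{x^k\}$ converges to a solution.*

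*Proof.* Assume that the run is infinite. By Lemmas 3.4 and 3.7, $\{x^k\}$ is bounded and $\|a^k\|\to0$.

Use the classification from the proof of Theorem 3.8. Every free iteration multiplies the step by $\rho$, so infinitely many iterations are long or reduced. At these iterations $\varphi(x^k)\le C\|a^k\|$, by Lemmas 2.3 and 3.6. Hence some cluster point is a solution. Applying (3.2) to this solution shows that the whole sequence converges to it. ∎

Our lower bounds concern the worst case. They do not conflict with the gains reported in [2] on particular complementarity problems.

## References

[1] A. Bnouhachem, X.L. Fu, M.H. Xu and S. Zhaohan, New extragradient-type methods for solving variational inequalities, Applied Mathematics and Computation, Vol. 216, pp. 2430–2440 (2010).

[2] K. Buranakorn, A.P. Farajzadeh and S. Plubtieng, Comparison of two kinds of modified prediction-correction methods for pseudomonotone variational inequalities, Applied Mathematics & Information Sciences, Vol. 12, No. 3, pp. 501–508 (2018).

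[3] X. Cai, G. Gu and B.S. He, On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Computational Optimization and Applications, Vol. 57, pp. 339–363 (2014).

[4] P.H. Calamai and J.J. Moré, Projected gradient methods for linearly constrained problems, Mathematical Programming, Vol. 39, pp. 93–116 (1987).

[5] C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Computational Optimization and Applications, Vol. 60, pp. 277–310 (2015).

[6] E.M. Gafni and D.P. Bertsekas, Two-metric projection methods for constrained optimization, SIAM Journal on Control and Optimization, Vol. 22, pp. 936–964 (1984).

[7] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Proceedings of the Conference on Learning Theory (2020).

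[8] B.S. He, X.M. Yuan and J.J. Zhang, Comparison of two kinds of prediction-correction methods for monotone variational inequalities, Computational Optimization and Applications, Vol. 27, pp. 247–267 (2004).

[9] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon, Vol. 12, pp. 747–756 (1976).

[10] L. Shen and F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).

[11] E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York (1971).
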